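# A quasi-polynomial approximation scheme for minimum concave cost flow on grids with one source echelon and polynomially bounded supply

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Ahmed and Nemhauser proved that the uncapacitated minimum concave cost flow problem over a grid with $L$ echelons and $T$ periods (CFG) is polynomially solvable if all sources lie at one echelon and $L$ is fixed. When $L$ is part of the input, the problem is NP-hard. We remove the restriction on $L$ in exchange for an arbitrarily small loss in cost and a longer running time. Suppose that all sources lie at one echelon, and that the supplies and demands are integers with total supply $B$. For any $\varepsilon\in(0,1]$ we find a flow of cost at most $1+\varepsilon$ times the optimum in time $2^{O(\varepsilon^{-2}\log^{20}(LTB))}$. For fixed $\varepsilon$ this is quasi-polynomial whenever $B$ is polynomial, or even quasi-polynomial, in $LT$. The flow meets every supply and demand exactly. The number of sources, the location of the sinks and the nonnegative concave costs are arbitrary, and backward arcs are allowed.

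## 1 Introduction

This paper concerns the minimum concave cost flow problem over a grid network (CFG). Write $[k]=\{1,\dots,k\}$. The grid has a node $v_{l,t}$ for each *echelon* $l\in[L]$ and *period* $t\in[T]$. Its arc set $A$ consists of the *forward arcs* $(v_{l,t},v_{l,t+1})$, the *downward arcs* $(v_{l,t},v_{l+1,t})$ and, optionally, the *backward arcs* $(v_{l,t+1},v_{l,t})$. Each node $v$ has a supply $b(v)$. It is a *source* if $b(v)>0$ and a *sink* if $b(v)<0$. The problem is

$$
\begin{array}{lll}
\text{minimize} & \sum_{a\in A}c_a(x_a) & \\
\text{s.t.} & \sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a=b(v) & \text{for every node } v,\\
& x_a\ge 0 & \text{for every } a\in A.
\end{array}\tag{1}
$$

Here $\delta^+(v)$ and $\delta^-(v)$ are the arcs leaving and entering $v$, and each $c_a:[0,\infty)\to[0,\infty)$ is concave and given by a value oracle. We assume that (1) is feasible and denote its optimal value by $\mathrm{OPT}$. Running times count arithmetic operations and oracle queries.

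CFG contains serial multi-echelon lot-sizing with intermediate demands and backlogging. Zangwill [20] solved the lot-sizing case with demands at the last echelon only. The send-and-split method of Erickson, Monma and Veinott [7] handles planar networks whose sources and sinks lie on a fixed number of faces. The main theorem of He, Ahmed and Nemhauser [10], which extends their work in [11], states that CFG is polynomially solvable if all sources lie at one echelon and $L$ is fixed. Ahmed, He, Li and Nemhauser [2] gave the explicit bound $O(LT^{8L^2-12L+5})$ for grids without backward arcs. They also showed that the problem is NP-hard once sources and sinks may each occupy two echelons. For the lot-sizing case, Zhao and Zhang [21] obtained polynomial time when the number of echelons with demands is fixed.

None of these algorithms is polynomial when sinks occupy an unbounded number of echelons, and that case is NP-hard [10, 21]. It stays NP-hard with one source and unit demands. Indeed, the rectilinear Steiner arborescence problem is NP-hard [19], and it has an optimal solution on the grid of axis-parallel lines through its points [18]. For variable $L$ it is therefore natural to approximate. Lu and Ruan [14] gave an approximation scheme for the rectilinear problem. For arbitrary arc weights, Friggstad and Mousavi [8] obtained a logarithmic ratio for directed Steiner trees in planar graphs, and length-constrained variants are treated in [4, 12]. Ghuge and Nagarajan [9] obtained a polylogarithmic ratio in quasi-polynomial time for single-source buy-at-bulk in general digraphs. These results do not cover many sources with prescribed supplies. We are not aware of a published approximation scheme for CFG with variable $L$.

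We prove the following, where $b$ is integral, $B$ is the total supply and $\varepsilon\in(0,1]$.

1. If all sources lie at one echelon, then for every $L$ a feasible flow of CFG (with backward arcs) of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $2^{O(\varepsilon^{-2}\log^{20}(LTB))}$.
2. The same guarantee holds, in time $2^{O(\varepsilon^{-2}\log^{20}(nB))}$, for every uncapacitated $n$-node network that is drawn in layers without crossings and has all its sources on the top layer.

The first result drops the hypothesis that $L$ is fixed from the main theorem of [10]. It does not replace that theorem for fixed $L$, where the earlier algorithm is exact, polynomial and valid for real supplies. By the hardness result above, an exact algorithm with a running time of our form would put NP in quasi-polynomial time.

The algorithm guesses a short description of a balanced cut and recurses on both sides. This framework is due to Adamaszek and Wiese [1]. Our cuts adapt the Voronoi separators of Marx and Pilipczuk [15] and of Pilipczuk, van Leeuwen and Wiese [16]. Paying for the directed paths that form a separator is an idea of [8], and routing through a few portals goes back to Arora [3].

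The new difficulty is that many flow paths from different sources may cross a separator, and their supplies cannot be exchanged. We overcome it by using the paths that touch a separator path twice as a buffer. With enough buffer, a first-in-first-out rule sends all crossing flow through a few portals and changes no supply. An expansion argument then shows that cheap paths with enough buffer can be found everywhere.

Section 2 gives the scheme for layered networks, and Section 3 applies it to CFG. Section 4 lists open questions. Three structural propositions are proved in the appendix.

## 2 Concave cost flow over layered networks

A nonnegative concave function on $[0,\infty)$ is nondecreasing. Subtracting the constant $c_a(0)$ only makes the approximation guarantee harder to meet, so we assume $c_a(0)=0$. Then $c_a$ is subadditive, and for $q>0$

$$
c_a(x)\ge \tfrac{x}{q}\,c_a(q)\quad(0\le x\le q),\qquad\quad c_a(x)\le c_a(q)+\tfrac{x}{q}\,c_a(q)\quad(x\ge0). \tag{2}
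$$

For a path $Q$ we write $c_Q(q)=\sum_{a\in Q}c_a(q)$. A path may consist of a single node.

In a *layered network*, the nodes lie on nonempty horizontal layers $0,1,2,\dots$, numbered from the top. Each arc is a segment directed from one layer to the next, no two arcs cross, and all sources lie on layer $0$. We may place the nodes of each layer at consecutive integer abscissas.

Consider (1) on a layered network with $n$ nodes, integral $b$ and total supply $B\ge1$. Let $K$ be a sufficiently large absolute integer constant, and set

$$
\lambda=\lceil\log_2(4nB)\rceil,\qquad h=3\lambda,\qquad \kappa=34\lambda^2,\qquad \sigma=\lceil 24K\lambda^4/\varepsilon\rceil,
$$
$$
r=\sigma^2,\qquad M=K\sigma\lambda^3,\qquad N=12M^2\lambda\kappa .
$$

These choices give $8hM\le\varepsilon r$. We will often use that $\sum_{k=1}^m 1/k\le\lambda$ for $m<2^\lambda$.

For each $q\in\{1,2,4,\dots,2^\lambda\}$ and each pair of nodes $u,v$ with $v$ reachable from $u$, fix a directed $u$–$v$ path $Q$ that minimizes $c_Q(q)$. Call it *canonical* for $q$.

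**Definition 1.** A *wall* is a triple $(q,Q,J)$, where $Q$ is canonical for $q$ and $J$ is a subpath of $Q$ containing the last node of $Q$. A node is *on the wall* if it lies on $J$. We write $J^\circ$ for $J$ without its first node.

There are at most $2^{4\lambda}$ walls. The algorithm may buy a wall for $c_Q(q)$, and may then use each arc $a$ of $Q$ at the unit price $c_a(q)/q$. For a set $\mathcal W$ of walls, let $c^{\mathcal W}_a(x)$ be the minimum of $c_a(x)$ and of the values $x\,c_a(q)/q$ over the walls $(q,Q,J)\in\mathcal W$ with $a\in Q$. This function is again concave, nonnegative and zero at $0$.

To describe cuts, add a point $o$ above layer $0$ and join it to every source by a segment. Add also three *corners* that span a triangle containing the whole drawing in its interior. Let $V^+$ consist of the nodes and these four points. Let $\Phi(\mathcal W)$ be a spanning forest, chosen by a fixed rule, of the undirected graph formed by the segments at $o$ and the paths $J$ of the walls in $\mathcal W$.

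For each node $v$, fix a point $v^+$ that lies on no line through two points of $V^+$. Choose it closer to $v$ than is any such line that misses $v$. Fix also a ray from $v^+$ that avoids $V^+$. These choices can be made in polynomial time.

**Definition 2.** An *elementary curve* for $\mathcal W$ is a segment between two points of $V^+$, a subpath of a canonical path, or a path in $\Phi(\mathcal W)$. A list of at most $M$ elementary curves defines a *region* for $\mathcal W$, namely the set of nodes whose rays cross the listed curves an odd number of times in total.

The algorithm evaluates a recursion with the following elements.

1. Stages. These are the recursion depths $k=0,\dots,h$.

2. States. A state $(d,\mathcal W)$ consists of an integral supply vector $d$ with entries in $[-B,B]$ and a set $\mathcal W$ of walls already bought.

3. Decisions. A decision consists of a set $\mathcal W'$ of at most $M$ walls, a region $U$ for $\mathcal W$, and a splitting $d=d_1+d_2$ into integral vectors with entries in $[-B,B]$. With at most $hN$ exceptional nodes, $d_1$ must equal $d$ on $U$ and vanish outside $U$.

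4. The value function. If $d$ has at most $r+hN$ nonzero entries, then $F_k(d,\mathcal W)$ is the minimum $c^{\mathcal W}$-cost of a flow with supply vector $d$, or $\infty$ if there is no such flow. For all other $d$ we set $F_h(d,\mathcal W)=\infty$ and, for $k<h$, minimize over the decisions:

$$
F_k(d,\mathcal W)=\min\Big\{\sum_{(q,Q,J)\in\mathcal W'}c_Q(q)+\sum_{i=1}^2F_{k+1}(d_i,\mathcal W\cup\mathcal W')\Big\}. \tag{3}
$$

### 2.1 The approximation guarantee

**Theorem 1.** *Let an uncapacitated layered network have $n$ nodes, all sources on its top layer, nonnegative concave costs, and integral supplies and demands with total supply $B$. For $\varepsilon\in(0,1]$, a feasible flow of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $2^{O(\varepsilon^{-2}\log^{20}(nB))}$.*

*Proof.* By (2) and subadditivity, any two flows $x^1,x^2$ satisfy

$$
c^{\mathcal W}(x^1+x^2)\le\sum_{(q,Q,J)\in\mathcal W'}c_Q(q)+c^{\mathcal W\cup\mathcal W'}(x^1)+c^{\mathcal W\cup\mathcal W'}(x^2).
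$$

So whenever $F_k(d,\mathcal W)$ is finite, adding the flows of the two subproblems gives a flow with supply vector $d$ and $c^{\mathcal W}$-cost at most $F_k(d,\mathcal W)$. The guarantee now follows from Proposition 1 below.

The send-and-split method [7] solves an uncapacitated concave cost flow problem with $s$ nonzero supplies in time $3^sn^{O(1)}$. We use it when $s\le r+hN$. Every other state has $2^{O(\lambda hN)}$ decisions, and the recursion has depth $h$. Since $hN=O(\varepsilon^{-2}\lambda^{18})$, the total time is $2^{O(\varepsilon^{-2}\lambda^{20})}$. □

**Proposition 1.** $F_0(b,\emptyset)\le(1+\varepsilon)\mathrm{OPT}$.

### 2.2 Structure of near-optimal flows

To prove Proposition 1 we decompose an optimal flow into paths and follow these paths through the recursion. Two directed paths are *noncrossing* if one of them is weakly to the left of the other on every layer that both visit.

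Let $S$ be a set of sources and sinks, $\mathcal W$ a set of walls, and $\Pi$ a set of nodes called *portals*. A *route* is a directed path that carries one unit of flow. It is divided into an initial *lead*, a *core* and a final *lead*. Each of its two ends has one of two types.

- At a *terminal end*, the lead is a single node and has price $0$.
- At a *portal end*, the end node belongs to $\Pi$. The lead $Y$ is a subpath of $Q$ for a specified wall $(q,Q,J)\in\mathcal W$, and its price is $c_Y(q)/q$.

A core is *proper* if it contains an arc.

**Definition 3.** A *route system* for $(S,\mathcal W,\Pi)$ is a multiset $\mathcal R$ of routes with the following properties.

- (R1) The terminal ends are exactly $b(v)$ initial ends at each source $v\in S$ and $-b(v)$ final ends at each sink $v\in S$.
- (R2) The cores are pairwise noncrossing, and the routes carry at most $B$ units between any two consecutive layers.
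- (R3) Every core starts at a source or on a wall of $\mathcal W$.
- (R4) If a route has a proper core, then no inner node of the core and no terminal end of the route is on a wall of $\mathcal W$.

Let $p(\mathcal R)$ be the total price of the leads. Let $C(\mathcal R)=\sum_ac_a(x_a)$, where $x_a$ is the number of cores containing $a$. The routes together form a flow, whose supply vector we denote by $d(\mathcal R)$. By (R1), this vector equals $b$ on $S\setminus\Pi$ and vanishes outside $S\cup\Pi$. By (R2), its entries lie in $[-B,B]$ and there are at most $nB$ proper cores.

**Proposition 2.** *Let $S$ be the set of all sources and sinks. There is a route system $\mathcal R$ for $(S,\emptyset,\emptyset)$ with $C(\mathcal R)=\mathrm{OPT}$ and $p(\mathcal R)=0$.*

*Proof.* The flow polytope has an optimal vertex, and this vertex is integral. List the $B$ units of supply from left to right, and advance them one layer at a time. At a node $v$, stop $-b(v)$ units if $v$ is a sink. Assign the other units, in list order, to the outgoing arcs from left to right according to the optimal flow. Arcs do not cross, so the list stays sorted by position on every layer. The resulting paths are noncrossing, and we take them as cores with two terminal ends. □

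For the next three propositions, fix a route system $\mathcal R$ for $(S,\mathcal W,\Pi)$. Let $\mathcal X$ be the multiset of its proper cores, and put $\rho=C(\mathcal R)/r$. Give each node $v$ the *mass* $\sum_{a\in\delta^-(v)}c_a(x_a)$, so that the total mass is $C(\mathcal R)$.

If $X\in\mathcal X$ meets a directed path $Q$, let $I_Q(X)$ be the subpath of $Q$ from their first to their last common node. For $v\in Q$, let $f_Q(v)$ be the number of $X\in\mathcal X$ with $v\in I_Q(X)$. This is the buffer available at $v$. The *load* of a subpath $Y$ of $Q$ is

$$
\operatorname{load}_Q(Y)=\sum_{X\in\mathcal X:\,X\cap Y\ne\emptyset}\ \max_{v\in X\cap Y}\frac1{f_Q(v)} .
$$

**Definition 4.** A wall $(q,Q,J)$ is *good* if $c_Q(q)\le4\rho$, at most $q$ members of $\mathcal X$ meet $J^\circ$, and $\operatorname{load}_Q(J^\circ)\le\kappa$.

A wall whose path $Q$ is a single node is always good. Two nodes are *one step* apart if they lie on a common good wall. The *ball* of a node is the set of nodes within $3\lambda^2$ steps of it. The next proposition is the main technical result.

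**Proposition 3.** *For every node of a proper core, its ball contains the first node of some proper core or has mass greater than $\rho$.*

*Proof.* See Appendix A. □

It follows that good walls suffice to build a balanced cut.

**Proposition 4.** *Suppose that $|\mathcal W|\le r<|S|$. There are a set $\mathcal W'$ of at most $M$ good walls and a region $U$ for $\mathcal W$ such that:*

1. *each of $S\cap U$ and $S\setminus U$ has at most $\frac34|S|$ elements;*
2. *if an arc of a core has neither end on a wall of $\mathcal W\cup\mathcal W'$, then its ends are both in $U$ or both outside $U$.*

*Proof.* See Appendix B. □

The cores can be cut along good walls without changing any supply.

**Proposition 5.** *Let $\mathcal W'$ be a set of at most $M$ good walls. There are a set $\Pi'$ of at most $N$ nodes and a route system $\mathcal R'$ for $(S,\mathcal W\cup\mathcal W',\Pi\cup\Pi')$ with*

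$$
d(\mathcal R')=d(\mathcal R),\qquad p(\mathcal R')\le p(\mathcal R)+4\rho M .
$$

*The cores of $\mathcal R'$ are obtained by replacing each core of $\mathcal R$ by some arc-disjoint subpaths of it.*

*Proof.* See Appendix C. □

*Proof of Proposition 1.* Let $\mathcal R$ be a route system for $(S,\mathcal W,\Pi)$, where $|S|\le(3/4)^kn$, $|\mathcal W|\le kM$ and $|\Pi|\le kN$. We show by backward induction on $k\le h$ that

$$
F_k(d(\mathcal R),\mathcal W)\le\Big(1+\frac{8M(h-k)}r\Big)C(\mathcal R)+p(\mathcal R). \tag{4}
$$

By subadditivity, the flow formed by the routes has $c^{\mathcal W}$-cost at most $C(\mathcal R)+p(\mathcal R)$. This proves (4) when $d(\mathcal R)$ has at most $r+hN$ nonzero entries.

Otherwise $|S|>r$. This forces $k<h$, because $(3/4)^hn\le1$. We also have $|\mathcal W|\le hM\le r$. Take $\mathcal W'$ and $U$ from Proposition 4, and then $\Pi'$ and $\mathcal R'$ from Proposition 5.

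Call a node *free* if it is on no wall of $\mathcal W\cup\mathcal W'$. The inner nodes of a proper core of $\mathcal R'$ are free, so its free nodes are consecutive. By Proposition 4 they are all in $U$ or all outside $U$. Put the route in $\mathcal R_1$ if its core has a free node in $U$, and in $\mathcal R_2$ otherwise. A route whose core is a single node goes to $\mathcal R_1$ if that node is in $U$, and to $\mathcal R_2$ otherwise.

By (R4), a route with a terminal end belongs to $\mathcal R_1$ exactly when that end is in $U$. Hence $\mathcal R_1$ and $\mathcal R_2$ are route systems for $S\cap U$ and $S\setminus U$ respectively, with walls $\mathcal W\cup\mathcal W'$ and portals $\Pi\cup\Pi'$. Outside $\Pi\cup\Pi'$, the vector $d(\mathcal R_1)$ equals $d(\mathcal R)$ on $U$ and vanishes off $U$. So $\mathcal W'$, $U$ and $d_i=d(\mathcal R_i)$ form a decision.

Two cores that share an arc go to the same system. This is clear if the arc has a free end, and otherwise both cores consist of that arc alone. As the costs are nondecreasing,

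$$
C(\mathcal R_1)+C(\mathcal R_2)=C(\mathcal R')\le C(\mathcal R).
$$

Buying $\mathcal W'$ costs at most $4\rho M$, and the price of the leads has risen by at most $4\rho M$. Since $8\rho M=8MC(\mathcal R)/r$, recursion (3) and the induction hypothesis give (4).

Finally, apply (4) with $k=0$ to the system of Proposition 2, and use $8hM\le\varepsilon r$. □

## 3 CFG with an arbitrary number of echelons

**Theorem 2.** *Consider uncapacitated CFG, with or without backward arcs. Suppose that all sources lie at one echelon and that $b$ is integral with total supply $B$. For every $L$ and every $\varepsilon\in(0,1]$, a feasible flow of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $2^{O(\varepsilon^{-2}\log^{20}(LTB))}$.*

*Proof.* Echelons above the sources contain no sink and can be deleted. So assume that the sources lie at echelon $1$.

Replace each node $v_{l,t}$ by two nodes $v'_{l,t}$ and $v''_{l,t}$, joined by a zero-cost arc $(v'_{l,t},v''_{l,t})$. Forward arcs now join the nodes $v'$, and backward arcs join the nodes $v''$. Downward arcs go from $v''_{l,t}$ to $v'_{l+1,t}$. Put each demand at $v''_{l,t}$. Put each supply at a new node $s_t$, joined to $v'_{1,t}$ by a zero-cost arc.

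Contracting the new arcs turns a feasible flow of this network into a feasible flow of the grid with the same cost. Conversely, take an optimal flow of the grid in which no two opposite arcs are both used. One exists because the costs are nondecreasing. Flow balance gives two equal expressions for the flow needed on $(v'_{l,t},v''_{l,t})$:

$$
\text{supply}+\text{inflow from above}+\text{forward inflow}-\text{forward outflow},
$$
$$
\text{demand}+\text{downward outflow}+\text{backward outflow}-\text{backward inflow}.
$$

The two subtracted terms belong to opposite arcs, so one of them is zero. The required flow is therefore nonnegative, and the two networks have the same optimal value.

Place $s_t$, $v'_{l,t}$ and $v''_{l,t}$ at abscissa $t$, on layers $0$, $2(l-1)T+t$ and $2lT+1-t$ respectively. Subdivide each vertical arc at the layers it passes, keeping its cost on one piece. Between two consecutive layers there is at most one nonvertical arc, and it joins adjacent abscissas. So no arcs cross, and we have a layered network with $O(LT^2)$ nodes. Theorem 1 completes the proof. □

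Reversing all arcs, negating $b$ and rotating the grid by a half turn gives the same result when all sinks lie at one echelon and the sources are arbitrary.

## 4 Conclusion and future work

For CFG with one source echelon and quasi-polynomially bounded integral supply, the number of echelons is no obstacle to $(1+\varepsilon)$-approximation in quasi-polynomial time. We have not optimized the exponent of the logarithm, and the algorithm is not practical. We leave open whether there is a polynomial-time scheme, and whether the dependence on $B$ can be made polynomial in $\log B$. Upward arcs are another open case, since our rerouting requires any two directed paths to visit their common nodes in the same order.

## A Proof of Proposition 3

*Proof.* A *window* is an interval of layers of the form $[k2^e,(k+1)2^e]$, where $k,e\ge0$ are integers and $2^e\le n$. Every interval of layers of positive length splits into at most $2\lambda$ consecutive windows. Every layer belongs to at most $2\lambda$ windows. A path *spans* a window if it visits all its layers.

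**A lower bound on the buffer.** Fix a window $W$. List the members of $\mathcal X$ that span $W$ as $P_1,\dots,P_s$, so that each is weakly left of the next throughout $W$. This is possible because they are noncrossing. Let $Q$ be a directed path between the two nodes of $P_i$ on the boundary layers of $W$, and let $v\in Q$.

Suppose that $k\ge i$ and that $P_k$ is weakly left of $v$ on the layer of $v$. On both boundary layers, $Q$ is weakly left of $P_k$. Arcs do not cross, so $Q$ and $P_k$ share a node weakly above $v$ and a node weakly below $v$. Thus $v\in I_Q(P_k)$. The same holds if $k\le i$ and $P_k$ is weakly right of $v$. In particular,

$$
f_Q(v)\ge|k-i|+1\qquad\text{for } v\in Q\cap P_k. \tag{5}
$$

Now let $X\in\mathcal X$ be any core that visits a layer of $W$. There is an index $g$, depending only on $X$ and $W$, such that $P_1,\dots,P_g$ are weakly left of $X$ and $P_{g+1},\dots,P_s$ are weakly right of $X$ on all layers of $W$ that $X$ visits. The same argument gives

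$$
f_Q(v)\ge\begin{cases}g-i+1,& i\le g,\\ i-g,& i>g,\end{cases}\qquad\text{for } v\in Q\cap X. \tag{6}
$$

**The doubling step.** Let $Z$ be a set of nodes that meets at least $q$ members of $\mathcal X$, where $q$ is a power of two. Let $Z'$ be the set of nodes within $2\lambda+1$ steps of $Z$. We claim that one of the following holds:

- (a) $Z'$ contains the first node of a proper core;
- (b) $Z'$ has mass greater than $\rho$;
- (c) $Z'$ meets at least $2q$ members of $\mathcal X$.

The claim implies the proposition. Start from the given node with $q=1$. Since $|\mathcal X|<2^\lambda$, case (a) or (b) occurs within $\lambda$ applications, and $\lambda(2\lambda+1)\le3\lambda^2$.

To prove the claim, choose $q$ cores $P\in\mathcal X$ that meet $Z$, and a node $v_P\in P\cap Z$ on each. Let $R_P$ be the longest subpath of $P$ that ends at $v_P$ and has $c_{R_P}(2q)\le4\rho$. For a window $W$ spanned by $R_P$, let $Q(P,W)$ be the canonical path for $2q$ between the nodes of $P$ on the boundary layers of $W$. Its cost for $2q$ units is at most $4\rho$.

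Call $W$ *open* for $P$ if the wall $(2q,Q(P,W),Q(P,W))$ is good. Call $P$ *blocked* if some window spanned by $R_P$ is not open.

*Case 1: at least $q/2$ of the chosen cores are not blocked.* For each such $P$, every node of $R_P$ is within $2\lambda$ steps of $v_P$. If one of these $R_P$ contains the first node of $P$, then (a) holds.

Otherwise, by the maximality of $R_P$, the arcs $a$ of $P$ with heads on $R_P$ satisfy $\sum_a c_a(2q)>4\rho$. Let $k_a$ be the number of unblocked $P$ for which $a$ is such an arc. Then $k_a\le\min\{x_a,q\}$. By (2), the mass of $Z'$ is at least

$$
\sum_ac_a(k_a)\ \ge\ \frac1{2q}\sum_ak_a\,c_a(2q)\ >\ \frac1{2q}\cdot\frac q2\cdot4\rho=\rho .
$$

So (b) holds.

*Case 2: the number $t$ of blocked cores is at least $q/2$.* For a blocked $P$, choose a window $W_P$ that is spanned by $R_P$ and is not open, with its bottom layer as low as possible. Put $Q_P=Q(P,W_P)$. All windows between that bottom layer and $v_P$ are open. Hence the last node of $Q_P$ is within $2\lambda$ steps of $v_P$.

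Let $J_P$ be the longest final subpath of $Q_P$ for which $(2q,Q_P,J_P)$ is good. It exists because the last node alone qualifies, and all its nodes lie in $Z'$. As $W_P$ is not open, $J_P$ can be extended by one arc, and the extended wall is not good. So either more than $2q$ cores meet $J_P$, which gives (c), or

$$
\operatorname{load}_{Q_P}(J_P)>\kappa. \tag{7}
$$

Assume (7) for every blocked $P$. Let $\mathcal Y$ consist of the members of $\mathcal X$ that meet some $J_P$. The sum of the $t$ loads has one term for each pair $(P,X)$ such that $X$ meets $J_P$. We bound these terms in two groups.

- For fixed $P$, the terms in which $X$ spans $W_P$ sum to at most $2\lambda$, by (5).
- Suppose that $X$ visits a layer of $W$ but does not span $W$. Then an end of $X$ lies on a layer of $W$, so there are at most $4\lambda$ such windows for each $X$. For fixed $X$ and $W$, the terms with $W_P=W$ have distinct indices $i$ in (6), so they sum to at most $2\lambda$.

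Therefore $34\lambda^2t<2\lambda t+8\lambda^2|\mathcal Y|$. This gives $|\mathcal Y|>4t\ge2q$, so (c) holds. □

## B Proof of Proposition 4

*Proof.* All implicit constants in this proof are independent of $K$.

**Centers.** Consider the nodes of proper cores whose balls have mass greater than $\rho$. Choose a maximal set of them with pairwise disjoint balls, and call its members *centers*. There are at most $r$ centers.

Call the centers, the three corners and the vertices of $\Phi(\mathcal W)$ *roots*. By (R3), the first node of every core is a root. By Proposition 3 and maximality, every node of a proper core is within $6\lambda^2$ steps of a root.

**A forest with simple paths.** A good wall has *rank* $1$ if a root is on it. It has rank $k+1$ if it has no smaller rank and shares a node with a good wall of rank $k$. Keep the walls of rank at most $6\lambda^2$. Every node of a proper core is a root or is on a kept wall. On each kept wall choose an *anchor*, which is a root or a node shared with a wall of smaller rank.

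We merge these walls into a forest. That paths can be merged with logarithmically many changes of path is known [5], and we give a short argument for the form needed here. Give the kept walls independent priorities, uniform in $[0,1]$. If $v$ is on a kept wall and is not a root, its *owner* is the kept wall through $v$ with the lexicographically smallest pair (rank, priority). Its *parent* is its neighbor on the owner in the direction of the anchor. Along parent pointers the pair never increases, and while it is constant we approach the anchor. So the pointers lead to a root.

Fix a starting node, and follow the pointers as long as the rank of the owner stays the same. Reveal the priority of a wall of this rank when we first visit a node on it. The current owner always has the smallest priority revealed so far. Let $\tau_k$ be its priority after the $k$th change of owner, with $\tau_k=0$ if there is no such change.

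Conditioned on the history and on a change at the next node, the expected new priority is at most half the old one. Hence $\mathbb E[\tau_k]\le2^{-k}$. By Markov's inequality, the probability that $\tau_{7\lambda}\ge2^{-4\lambda-2}$ for some starting node is at most $2^{\lambda}\cdot2^{4\lambda+2-7\lambda}\le1/4$. The probability that some wall has priority below $2^{-4\lambda-2}$ is also at most $1/4$. We can therefore fix priorities for which every such walk has fewer than $7\lambda$ changes of owner.

Let $\Phi$ be the forest consisting of $\Phi(\mathcal W)$, the other roots and the parent edges. It has $\theta\le2r+4$ trees. Choose one root in each tree as its *base*. The path from any vertex of $\Phi$ to its base consists of $O(\lambda^3)$ subpaths of good walls, followed by at most one path of $\Phi(\mathcal W)$. The forest contains all nodes of all cores, and hence all of $S$.

**The cut.** The edges of $\Phi$ and the arcs of the cores form a plane straight-line graph. Extend it, without new vertices, to a straight-line triangulation $\Delta$ whose outer face is bounded by the three corners. Let the *weight* of a face be the number of $v\in S$ with $v^+$ in that face. This face is incident to $v$, so every weight is at most $3$.

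Let $\Delta^*$ be the dual graph of $\Delta$ with the edges dual to $\Phi$ removed. It is planar and connected, and has maximum degree at most $3$. By Euler's formula, its number of edges minus its number of vertices is $\theta-2$. Repeatedly deleting leaves and suppressing vertices of degree two therefore leaves $O(\theta)$ vertices.

We use two standard facts (see [6, Chapter 7] and [13, 17]). First, a planar graph with $m$ vertices has treewidth $O(\sqrt m)$. Second, in a vertex-weighted graph of treewidth $w$, one can delete at most $w+1$ vertices and split the rest into two nonadjacent sets, each with at most two thirds of the total weight.

By the first fact, $\Delta^*$ has treewidth $O(\sigma)$. Apply the second, and add the deleted vertices to one of the two sets. This divides the faces of $\Delta$ into two classes joined by $O(\sigma)$ edges of $\Delta^*$. Each class has weight at most $\frac23|S|+O(\sigma)$. As $|S|>\sigma^2$ and $\sigma\ge K$, this is at most $\frac34|S|$ when $K$ is large.

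Let $\Gamma$ be the set of edges of $\Delta$ that separate the two classes. Every vertex has even degree in $\Gamma$, and the set $E=\Gamma\setminus\Phi$ has $O(\sigma)$ edges. For each end of each edge of $E$, take its path to the base in $\Phi$.

The sum modulo $2$ of $\Gamma$, $E$ and these paths is contained in $\Phi$, and it has even degree everywhere except possibly at the bases. A nonempty set of edges in a tree has at least two vertices of odd degree, so this sum is empty. Thus $\Gamma$ is the sum modulo $2$ of $O(\sigma\lambda^3)$ elementary curves. For large $K$ they define a region $U$. It consists of the nodes $v$ for which $v^+$ lies in the class that does not contain the outer face. Statement 1 follows.

Let $\mathcal W'$ contain the good walls used by the chosen paths to the bases. Add a single-node wall for each node of the network that lies on these paths and is not yet on a wall of $\mathcal W\cup\mathcal W'$. Such a node is a center, or a source next to $o$ on its path. So each path contributes at most two of them, and $|\mathcal W'|\le M$ for large $K$.

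Every node of the network that is incident to $\Gamma$ is now on a wall of $\mathcal W\cup\mathcal W'$. If neither end of a core arc is on such a wall, then all faces around its two ends belong to one class. This proves statement 2. □

## C Proof of Proposition 5

*Proof.* Write the walls of $\mathcal W'$ as $(q_i,Q_i,J_i)$, with $i\le M$, and call them the *new walls*. Routes whose core is a single node stay unchanged. Give each $X\in\mathcal X$ an independent uniform color from $[M]$.

**Rides.** A *ride* on wall $i$ replaces a subpath of a core by the subpath of $Q_i$ with the same ends. These ends are its *entry* and *exit*, and they may coincide. The rides of $X$ are chosen in two rounds.

1. If $X$ has color $i$ and meets $J_i^\circ$, it takes the *main ride* $I_{Q_i}(X)$, whose exit lies on $J_i^\circ$. This leaves two parts of $X$, one ending at the entry and one starting at the exit. Otherwise $X$ itself is the only part.
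2. In each part, find the first node on a new wall, say on $J_k$. Ride along $J_k$ from this node to the last node of the part that lies on $J_k$. Repeat this on the nodes of the part strictly after the exit.

The rides of $X$ depend only on its own color, and $X$ has at most three rides on each wall.

The new cores are the subpaths of $X$ before the first ride, between consecutive rides, and after the last ride. Some of them may be single nodes, and a core without rides stays whole. The first new core inherits the initial end and lead of the old route. The last inherits its final end and lead. All other ends will be portal ends.

Every exit is on a new wall, so (R3) holds. No inner node of a new core is on a new wall. If an end of $X$ is on a new wall, then the new core that inherits this end is a single node. Together with (R4) for $\mathcal R$, this gives (R4) for $\mathcal W\cup\mathcal W'$. Property (R1) is inherited, and the new cores are noncrossing.

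**Portals.** Fix a wall $i$ with $m$ rides, so that $m\le3nB<2^\lambda$. Let $g(v)$ be the number of these rides that contain $v$. Sort their entries as $u_1\le\dots\le u_m$ and their exits as $w_1\le\dots\le w_m$ along $Q_i$. Then $u_k\le w_k$ for all $k$. The intervals $[u_k,w_k]$ cover each node and each arc exactly as often as the rides do. This is the first-in-first-out pairing.

Choose portals $z_1<z_2<\cdots$ greedily. Let $z_1=w_1$, and let $z_t=w_k$ for the smallest $k$ with $u_k>z_{t-1}$. The $t$th *block* consists of the indices $k$ with $z_{t-1}<u_k\le z_t$, where the first inequality is omitted for $t=1$. Denote its size by $m_t\ge1$, and put $m_0=0$.

For $k$ in block $t$ we have $u_k\le z_t\le w_k$. Give the core that ends at the $k$th entry the final lead $Q_i[u_k,z_t]$. Give the core that starts at the $k$th exit the initial lead $Q_i[z_t,w_k]$.

The new leads carry the same flow as the rides, and each ride has the same ends as the subpath it replaces. Hence neither the supply vector nor the amount carried between two consecutive layers changes. This gives (R2) and $d(\mathcal R')=d(\mathcal R)$.

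A ride on wall $i$ that contains an arc has its exit on $J_i^\circ$, and the rides of one core are arc-disjoint. The wall is good, so each arc of $Q_i$ lies in at most $q_i$ rides on it. The new leads on wall $i$ therefore have total price at most $c_{Q_i}(q_i)\le4\rho$. This proves the bound on $p(\mathcal R')$.

**The number of portals.** Let $k$ belong to block $t$. Intervals in blocks before $t-1$ end at or before $z_{t-1}$, and intervals in blocks after $t$ start after $z_t$. So $g(u_k)\le m_{t-1}+m_t$.

Block $t$ thus contributes at least $m_t/(m_{t-1}+m_t)$ to $\sum_k1/g(u_k)$. This is at least $1/3$ unless $m_t<m_{t-1}/2$. The exception does not occur for $t=1$, and it cannot occur $\lambda$ times in a row. Hence wall $i$ has at most

$$
3\lambda\sum_{k=1}^m\frac1{g(u_k)} \tag{8}
$$

portals. We bound the expectation of this sum by splitting the entries into two groups.

- A ride whose entry is not on $J_i^\circ$ contains the first node of $J_i$. So the $k$th of these entries has $g(u_k)\ge k$, and together they contribute at most $\lambda$.
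- Condition on the color of $X$, and let $v\in X\cap J_i^\circ$ be the entry of one of its rides on wall $i$. Put $f=f_{Q_i}(v)$. There are $f-1$ other cores $X'$ with $v\in I_{Q_i}(X')$. Each of them meets $J_i^\circ$, because $J_i$ is a final subpath of $Q_i$. So each has a main ride through $v$ if its color is $i$. For a binomial variable $Y$ with parameters $f-1$ and $1/M$, we get
$$
\mathbb E\Big[\frac1{g(v)}\Big]\le\mathbb E\Big[\frac1{1+Y}\Big]=\frac{M\big(1-(1-1/M)^f\big)}{f}\le\frac Mf .
$$
Each core has at most three rides on the wall. So these entries contribute at most $3M\operatorname{load}_{Q_i}(J_i^\circ)\le3M\kappa$ in expectation.

By (8), the expected number of portals on all new walls is at most $3M\lambda(\lambda+3M\kappa)\le N$. Fix a coloring with at most $N$ portals, and let $\Pi'$ be the set of these portals. □
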